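# Deep Metric Learning with One Hidden Layer: The Exponential Price of a Narrow Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Huai *et al.* [2019] give a generalization bound for deep metric learning (DML) that grows linearly with the output width $h$. They advise against very wide outputs, and use the bound to regularize their adaptive dropout method ADroDML. Their setting has two classes, which a single output coordinate can separate. In this paper, we show that narrow outputs can nevertheless be exponentially costly.

For Siamese ReLU networks with one hidden layer, we construct a noiseless, easily classified problem in dimension $d$ on which the least weight norm attaining a small constant contrastive risk is $\exp(\Theta(d/\sqrt h))$, up to polynomial factors. The lower bound holds for all hidden widths, retention rates and distance thresholds. The upper bound lets the threshold grow with $h$. The same expression is the sample complexity of ADroDML on this problem when its objective is minimized globally with unrestricted hidden width. Additionally, we study embeddings of a grid whose norm is subexponential and whose diameter is bounded, both relative to the threshold. For fixed $h\ge2$, their optimal worst-case verification error on easily classified problems tends to exactly $1/(2h)$.

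## 1 Introduction

A DML model maps samples into $\mathbb R^h$ and declares two samples similar when their images are close. The designer must choose $h$. If the labels describe only two classes, there seems to be no reason to take $h>1$, since sending each class to its own point on a line gives zero loss.

Existing generalization theory points the same way. The bound of Huai *et al.* [2019] is linear in $h$, and they derive from it a recommendation to limit the output width. Later bounds are independent of $h$ [Kozdoba and Mannor, 2021], so extra outputs are harmless at a fixed weight norm. However, both analyses compare different widths at the same norm. They do not ask how the norm needed to fit the problem depends on $h$.

In this paper, we answer that question for networks with one hidden layer, on an explicit problem whose label records whether most features are far from their central value. A network of polynomial norm classifies this problem perfectly. Yet a Siamese network with $h$ outputs needs norm $\exp(\Theta(d/\sqrt h))$, up to polynomial factors, to reach a small constant risk with the best threshold (Theorem 1). Global minimizers of the ADroDML objective with unrestricted hidden width need that many samples (Theorem 2). For small regularization, widening the output layer can even turn a constant generalization gap into a vanishing one. Thus no sharper analysis can justify a general preference for narrow outputs.

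The cause is geometric. A distance threshold accepts only classes that are nearly collapsed, whereas the sign of an inner product accepts classes that are spread out. Extra coordinates let a distance imitate an inner product, even if they carry no label information. Theorem 3 gives the exact error of this imitation, $1/(2h)$, under a norm and a diameter constraint.

## 2 Preliminary

We use the model of Huai *et al.* [2019] with $L=2$ and the ReLU $\sigma$. Inputs lie in the grid $\mathcal X=\{0,\frac18,\dots,1\}^d$. We write $\tilde x=(x,1)$ and $\xi=8x-4\cdot\mathbf 1\in\{-4,\dots,4\}^d$. A *network* is a map
$$f(x)=E_M\big[(W_2\odot M_2)\,\sigma((W_1\odot M_1)\tilde x)\big]\in\mathbb R^h,$$
where the entries of $M_l$ are independent $Bern(\rho_l)$ variables. An output bias cancels in all distances, so we omit it.

Let $D(x,x')=\|f(x)-f(x')\|^2$. Given a threshold $\gamma>0$ and labels $y,y'\in\{-1,1\}$, the contrastive loss is $(1+yy'(D-\gamma))_+$. Its expectation over two independent samples is $\mathcal R(f)$. Its average over all pairs from a training set of size $n\ge2$ is $\mathcal R_z(f)$. ADroDML minimizes
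$$\mathcal R_z(f)+\lambda\Omega,\qquad \Omega=\sqrt{\rho_1\rho_2}\,\|W_1\|_F\|W_2\|_F, \tag{1}$$
where $\lambda>0$ absorbs the constant factors of the original regularizer. We call $\Omega$ the *norm* of the network. Replacing the masks by their means gives a dropout-free network of no larger norm, so our lower bounds cover that variant too. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Fourier norm.** For $\varphi:\mathcal X\to\mathbb C^h$, let
$$\|\varphi\|_A=\inf\Big\{\sum_j\|v_j\|:\ \varphi(x)=\sum_j v_je^{i\langle\omega_j,\xi\rangle}\text{ on }\mathcal X,\ \omega_j\in\mathbb R^d\Big\}.$$
Since $\xi$ is integral, we may take $\omega_j\in[-\pi,\pi]^d$. By compactness and Carathéodory's theorem, a finite sum attains the infimum. The norm dominates the supremum norm, and it is submultiplicative when one factor is scalar.

Suppose $\varphi$ takes values in the unit ball. The discrete Fourier transform and Parseval's identity give $\|\varphi\|_A\le3^d$. They give $\|\varphi\|_A\le\sqrt p$ if $\varphi$ depends only on $\langle k,\xi\rangle \bmod p$ for some $k\in\mathbb Z^d$.

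**Lemma 1.** *(a) Every network is a finite sum $\sum_ja_j\sigma(\langle w_j,\tilde x\rangle)$ with $\|w_j\|=1$ and $\sum_j\|a_j\|\le\Omega$. Moreover, $\|f\|_A\le\sqrt{d+1}\,\Omega$.*

*(b) Every $\varphi:\mathcal X\to\mathbb R^h$ equals, up to a constant vector, a dropout-free network with $\Omega\le Cd^2\|\varphi\|_A$.*

*Proof.* (a) For fixed masks, Cauchy–Schwarz gives such a sum with $\sum\|a_j\|\le\|W_2\odot M_2\|_F\|W_1\odot M_1\|_F$. The expectation of this product is at most $\Omega$. For $|s|\le T=\sqrt{d+1}$,
$$|s|=\frac T2-\frac{4T}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(k\pi s/T)}{k^2},\qquad s=\frac{8T}{\pi^2}\sum_{k\ge1\text{ odd}}(-1)^{\frac{k-1}2}\frac{\sin(k\pi s/2T)}{k^2}.$$
In both series the absolute coefficients sum to $T$. Hence $\|\sigma(\langle w_j,\tilde x\rangle)\|_A\le T$.

(b) Take real parts in an optimal expansion. Each $s=\langle\omega,\xi\rangle$ takes finitely many values $s_l\in[-4\pi d,4\pi d]$. The piecewise linear interpolant of $\cos s$ or $\sin s$ at these values is a constant plus $\sum_l\alpha_l\sigma(s-s_l)$, with $\sum|\alpha_l|\le1+8\pi d$. The input weights of each unit have norm at most $16\pi d$. Finally, rescale each unit so that its input weights $w_j$ and output weights $a_j$ have equal norms. Then $\|W_1\|_F\|W_2\|_F=\sum\|a_j\|\|w_j\|$. □

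**Hashing.** For a prime $p>8$ and uniform $(k,b)\in\mathbb Z_p^{d+1}$, put $H(x)=((\langle k,\xi\rangle+b)\bmod p)\bmod J$ [Carter and Wegman, 1979]. Distinct points have independent uniform residues modulo $p$, so
$$P\big(H(x)=H(x')\big)\le 1/J+1/p\qquad(x\ne x'). \tag{2}$$

## 3 Output Width Analysis for Deep Metric Learning

In this section, we define the hard distribution and determine the norm it requires. Let $d$ be odd. Set $\zeta_j=1$ if $|\xi_j|\ge2$ and $\zeta_j=-1$ otherwise, and define
$$S(x)=\sum_j\zeta_j,\qquad y=\operatorname{sign}S(x).$$
Each $\zeta_j$ depends only on $\xi_j\bmod 9$, so $\|S\|_A\le3d$. Since $yS\ge1$, a network of polynomial norm classifies the problem with unit margin.

The distribution $\mathcal P_d$ is generated in three steps.

1. Draw an odd $S\in[-d,d]$ with $P(S=s)=q/s^2$. The normalizing constant satisfies $q>4/\pi^2>2/5$.
2. Draw $\zeta\in\{-1,1\}^d$ uniformly among the vectors with sum $S$.
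3. Independently for each $j$, draw $N_j\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Put $\xi_j=N_j$ if $\zeta_j=-1$. Otherwise put $\xi_j=N_j\pm3$ with a fair sign.

We need two lemmas. The first limits how quickly a function of small norm can change across the class boundary.

**Lemma 2.** *Let $\tau$ be a positive odd integer, let $s_j=(2j-1)\tau$, and let $k\ge0$ be the number of $s_j$ in $[1,d]$. There are reals $c_1,\dots,c_k$ with $\sum|c_j|\le\pi/(2\tau)$ and $\sum c_j^2s_j^2\le2$ for which the following holds. For any $\varphi$, put $m(s)=E[\varphi\mid S=s]$ and $u(s)=(m(s)-m(-s))/2$. Then*
$$\Big\|u(1)-\sum_{j=1}^kc_ju(s_j)\Big\|\le3\,(0.9)^{d/\tau}\|\varphi\|_A.$$

*Proof.* An odd polynomial $P$ of degree at most $2k$ has the form $s\,r(s^2)$ with $\deg r<k$. Lagrange interpolation gives $P(1)=\sum c_jP(s_j)$, where
$$c_j=\frac1{s_j}\prod_{i\le k,\ i\ne j}\frac{s_i^2-1}{s_i^2-s_j^2}.$$
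Differentiating $\cos(\pi t/2)=\prod_{i\ge1}(1-t^2/(2i-1)^2)$ at $t=2j-1$ shows that $\prod_{i\ge1,\,i\ne j}|1-s_j^2/s_i^2|=\pi(2j-1)/4$. The factors with $i>k$ are below one. Therefore $|c_j|\le4/(\pi(2j-1)s_j)$, which yields both coefficient bounds.

By linearity, it remains to treat $\varphi=e^{i\langle\omega,\xi\rangle}$. Here $E[\varphi\mid\zeta]=\prod_j(\alpha_j+\beta_j\zeta_j)$, with
$$\alpha_j=\cos^2\tfrac{\omega_j}2\cos^2\tfrac{3\omega_j}2,\qquad\beta_j=-\cos^2\tfrac{\omega_j}2\sin^2\tfrac{3\omega_j}2.$$
Since $|\sin3t|\le3|\sin t|$,
$$|\alpha_j|+\tfrac{10}9|\beta_j|\le\big(1-\sin^2\tfrac{\omega_j}2\big)\big(1+\sin^2\tfrac{\omega_j}2\big)\le1.$$
In the expansion of the product, the monomials in $\zeta$ of degree above $2k$ thus have total absolute coefficient at most $(0.9)^{2k+1}\le(0.9)^{d/\tau}$.

The average of a monomial of degree $l$ over $\{\sum\zeta_j=s\}$ is a polynomial in $s$ of degree at most $l$ [Minsky and Papert, 1969]. So $u$ is uniformly within $(0.9)^{d/\tau}$ of an odd polynomial of degree at most $2k$. We conclude using $1+\sum|c_j|\le3$. □

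The second lemma says that distances in $\mathbb R^h$ cannot concentrate at a positive value.

**Lemma 3.** *If $U,U'\in\mathbb R^h$ are i.i.d. with finite support, then $E\big|\|U-U'\|^2-a\big|\ge a_+/(2h+1)$ for every real $a$.*

*Proof.* Assume $a>0$. Take $N=2h+2$ independent copies, with squared distances $D_{ij}$. The space of $v\in\mathbb R^N$ with $\sum v_i=0$ and $\sum v_iU_i=0$ has dimension at least $h+1$. Each such $v$ satisfies $\sum_{i,j}v_iv_jD_{ij}=0$, and hence $\sum_{i\ne j}v_iv_j(D_{ij}-a)=a\|v\|^2$.

Let $\Pi$ be the orthogonal projection onto this space. Summing over an orthonormal basis gives $\sum_{i\ne j}\Pi_{ij}(D_{ij}-a)\ge a(h+1)$. As $\|\Pi-I/2\|_{op}=1/2$, the off-diagonal entries satisfy $|\Pi_{ij}|\le1/2$. Thus $\sum_{i\ne j}|D_{ij}-a|\ge aN$. Take expectations. □

**Theorem 1. (Trade-off between Output Width and Norm)** *Let $d$ be odd, and consider one-hidden-layer networks with $h\ge1$ outputs under $\mathcal P_d$.*

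*(a) For every $\gamma>0$, every hidden width and all retention rates, $\mathcal R(f)\le1/20$ implies*
$$\Omega\ \ge\ c\sqrt{\frac{1+\gamma}{dh}}\ \exp\Big(\frac{c\,d}{\sqrt{\min(h,1+\gamma)}}\Big).$$

*(b) For every $\varepsilon\in(0,1]$, there are $\gamma\in[2,32d^2]$ and a dropout-free network with $\mathcal R(f)\le\varepsilon$ and*
$$\Omega\le(2d/\varepsilon)^C\exp\big(Cd/\sqrt{\varepsilon h}\big).$$

*(c) If $h\ge73d^5$ and $\gamma=2/\sin^2(\pi/2d)$, some dropout-free network has $\mathcal R(f)=0$ and $\Omega\le Cd^6$.*

*Proof.* (a) Put $a=\gamma-1$ and $\mu=\min(h,1+\gamma)$. Define $m,u$ as in Lemma 2 with $\varphi=f$, and let $G=\|u(1)\|$. Let $\ell_{s,s'}$ and $\bar D_{s,s'}$ be the expected loss and the expected squared distance given $S=s$, $S'=s'$.

*Step 1: The means are far apart at the boundary.* A dissimilar pair has loss $(a+2-D)_+$, so $\bar D_{1,-1}\ge a+2-\ell_{1,-1}$. A similar pair has loss $(D-a)_+$. The identity $D-a=2(D-a)_+-|D-a|$ and Lemma 3 give
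$$\bar D_{1,1}\le a+2\ell_{1,1}-a_+/(3h),$$
and likewise for $\bar D_{-1,-1}$. Also, $\ell_{1,-1}+\ell_{1,1}+\ell_{-1,-1}\le\mathcal R/q^2\le5/16$. Consequently,
$$4G^2=\bar D_{1,-1}-\tfrac12(\bar D_{1,1}+\bar D_{-1,-1})\ge\frac{27}{16}+\frac{a_+}{3h}. \tag{3}$$
In particular, $G>0.64$, $\sqrt{a_+}\le2\sqrt{3\mu}\,G$, and $G^2\ge(1+\gamma)/(12h)$.

*Step 2: The means vary little within a class.* For $s>1$, Jensen's inequality gives $\|m(\pm s)-m(\pm1)\|^2\le a_++\ell_{\pm s,\pm1}$. Writing $e_s^2=(\ell_{s,1}+\ell_{-s,-1})/2$, we obtain
$$\|u(s)\|\le G+\sqrt{a_+}+e_s.$$
The pairs $(s,1)$, $(-s,-1)$ and their reversals contribute $4q^2e_s^2/s^2$ to the risk. Hence $\sum_{s>1}e_s^2/s^2\le5/64$.

*Step 3: Interpolation.* Choose an odd $\tau\in[43\sqrt\mu,45\sqrt\mu]$. By Cauchy–Schwarz, $\sum|c_j|e_{s_j}\le\sqrt{5/32}\le2G/3$. Moreover,
$$\sum|c_j|\,(G+\sqrt{a_+})\le\frac{\pi(1+2\sqrt3)\sqrt\mu}{2\tau}\,G\le\frac G6.$$
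Lemma 2 now gives $G/6\le3(0.9)^{d/\tau}\|f\|_A$. The claim follows from Lemma 1(a) and the lower bound on $G$.

(b) Let $k=\lceil15d/\sqrt{\varepsilon h}\rceil$. If $k>d$, take $f=y$ and $\gamma=2$. The risk is zero, and $\|f\|_A\le3^d$ suffices by Lemma 1(b). Assume now that $k\le d$.

*Step 1: Partial flattening.* The function
$$g(\theta)=\int_0^\theta\frac{\sin^2kv}{\sin^2v}\cos v\,dv$$
is an odd trigonometric polynomial of degree $2k-1$. It increases on $[0,\pi/2]$, and $|g|\le g(\pi/2)\le k\pi/2$ everywhere. Put $\theta_0=\pi/(2d)$. On $[0,\theta_0]$ we have $\sin kv\ge(2k/\pi)\sin v$, so $g(\theta_0)\ge4k^2/(\pi^2d)$.

Thus $t=g/g(\theta_0)$ satisfies $|t|\le\Lambda:=4d/k$ on the whole circle. At $\theta=\pi S(x)/(2d)$, it satisfies $yt\ge1$.

*Step 2: Padding.* By the Fejér–Riesz theorem, a nonnegative trigonometric polynomial is the squared modulus of a polynomial in $e^{i\theta}$ of the same degree. Write $\Lambda^2-t^2=|\psi|^2$ in this way. Let $J=\lceil6\Lambda^2/\varepsilon\rceil$, take a prime $p\in[J,2J]$, and define
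$$f(x)=\big(t,\ \psi\,\mathbf e_{H(x)}\big)\in\mathbb R\times\mathbb C^J,\qquad\gamma=2\Lambda^2,$$
where the $\mathbf e_j$ are the standard basis vectors. This uses $2J+1\le13\Lambda^2/\varepsilon\le h$ real coordinates. Set any remaining ones to zero.

If $H(x)\ne H(x')$, then $D=\gamma-2tt'$ and the loss is zero. It is also zero if $x=x'$. In every case $\|f\|=\Lambda$, so the loss is at most $1+2\Lambda^2\le3\Lambda^2$. By Eq. (2), some choice of $H$ has risk at most $6\Lambda^2/J\le\varepsilon$.

*Step 3: The norm.* Since $\|\theta\|_A\le3\pi/2$, submultiplicativity gives $\|e^{il\theta}\|_A\le e^{3\pi|l|/2}$. Both $t$ and $\psi$ have degree below $4k$ and coefficients bounded by $\Lambda$. Hence $\|f\|_A\le C\sqrt p\,k\Lambda e^{6\pi k}$. Apply Lemma 1(b).

(c) Let $\Lambda=1/\sin\theta_0\le d$ and $J=36d^5$. Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[-\pi,\pi]^d$, and put $v(x)=J^{-1/2}(e^{i\langle\omega_j,\xi\rangle})_{j\le J}$. By Hoeffding's inequality and a union bound over fewer than $81^d/2$ pairs, some choice satisfies $|\operatorname{Re}\langle v(x),v(x')\rangle|\le1/(2\Lambda^2)$ for all $x\ne x'$.

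Take $f=\Lambda(\sin\theta,\ v\cos\theta)$. For $x\ne x'$, the value $D-\gamma$ is within $1$ of $-2\Lambda^2\sin\theta\sin\theta'$. Since $y\Lambda\sin\theta\ge1$ and $\gamma\ge2$, all losses vanish. Finally, $\|f\|_A\le Cd\sqrt J$, and Lemma 1(b) applies. □

**Observations.** Theorem 1 has the following consequences and limits.

- For a fixed target risk in $(0,1/20]$ and a tuned threshold, the exponent $d/\sqrt h$ is tight. Polynomial norm becomes possible at $h$ of order $(d/\log d)^2$, which eventually exceeds the input dimension.
- The output width and the threshold must grow together. If either stays bounded, then for $h$ polynomial in $d$ the norm is exponential in $d$, whatever the retention rates.
- The restriction to one hidden layer is necessary for this example. A second hidden layer computes $\sigma(S+1)-\sigma(S-1)=y+1$ at polynomial cost.
- The constants are not optimized, and the lower bound is informative only for large $d$.

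## 4 Sample Complexity of Adaptive Dropout

A large norm makes a generalization bound weak, but it does not by itself show that learning fails. In this section, we prove that ADroDML really needs the corresponding number of samples.

A *solution* $\hat f$ is a global minimizer of Eq. (1) over the weights, the retention rates and the hidden width. Solutions exist. Indeed, by Lemma 1(a) and rescaling, the least $\Omega$ that realizes a given map on $\mathcal X$ is the gauge of the compact set $\operatorname{conv}\{a\,\sigma(\langle w,\tilde x\rangle):\|a\|,\|w\|\le1\}$. The objective is therefore continuous and coercive on a finite-dimensional space.

For the upper bounds we use a standard estimate, which has no factor $h$ (compare [Kozdoba and Mannor, 2021]).

**Lemma 4.** *For every $h$ and $B>0$, $E\sup_{\Omega\le B}(\mathcal R-\mathcal R_z)\le CB^2d/\sqrt n$.*

*Proof.* Write the U-statistic as an average over permutations of means of $\lfloor n/2\rfloor$ independent pairs. Symmetrization and contraction then bound the left side by twice the Rademacher complexity of the functions $D$ on these pairs.

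Put $\delta_w=\sigma(\langle w,\tilde x\rangle)-\sigma(\langle w,\tilde x'\rangle)$ for $\|w\|\le1$. By Lemma 1(a), $D/B^2$ lies in the absolute convex hull of the products
$$\delta_w\delta_{w'}=\tfrac14\big[(\delta_w+\delta_{w'})^2-(\delta_w-\delta_{w'})^2\big].$$
The functions $\delta_w\pm\delta_{w'}$ are bounded by $C\sqrt d$, and by contraction they have complexity at most $C\sqrt{d/n}$. One more contraction handles the squares. □

**Theorem 2. (Sample Complexity of ADroDML)** *Let $d$ be odd, and let $\hat f$ be any solution with $h$ outputs, trained on $n$ samples from $\mathcal P_d$.*

*(a) If $n<c(dh)^{-1/2}\exp(cd/\sqrt h)$, then $\mathcal R(\hat f)>1/20$ for every training set and all $\gamma,\lambda>0$.*

*(b) For every $\varepsilon\in(0,1]$, there are $\gamma,\lambda$ depending only on $d,h,\varepsilon$ such that $E\,\mathcal R(\hat f)\le3\varepsilon$ whenever $n\ge(2d/\varepsilon)^C\exp(Cd/\sqrt{\varepsilon h})$.*

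*(c) Let $\gamma=2/\sin^2(\pi/2d)$ and $0<\lambda\le c/(n^3d^2)$. If $h$ and $n$ satisfy the condition in (a), then $\mathcal R(\hat f)-\mathcal R_z(\hat f)>1/40$ on every training set. If $h\ge73d^5$, then $E[\mathcal R(\hat f)-\mathcal R_z(\hat f)]\le Cd^{13}/\sqrt n$.*

*Proof.* (a) Following the strategy of Parkinson *et al.* [2024], we compare $\hat f$ with a cheap interpolant. For uniform $v\in\{1,\dots,n^2\}^d$, two distinct points have the same value of $\langle v,\xi\rangle$ with probability at most $n^{-2}$. So some $v$ maps the distinct training points to distinct integers.

Interpolate the values $y_i\sqrt{1+\gamma}/2$ piecewise linearly in $\langle v,\xi\rangle$, using one output coordinate. This takes at most $n$ units, with output weights at most $2\sqrt{1+\gamma}$ in absolute value and input weights of norm at most $16n^2d$.

The interpolant has loss zero on dissimilar training pairs. On similar pairs it has loss $(1-\gamma)_+$, the least possible. It therefore minimizes $\mathcal R_z$, and so
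$$\Omega(\hat f)\le32n^3d\sqrt{1+\gamma}. \tag{4}$$
If $\mathcal R(\hat f)\le1/20$, then Theorem 1(a) and Eq. (4) force $n^3\ge c\,d^{-3/2}h^{-1/2}\exp(cd/\sqrt h)$. This proves (a).

(b) Take $\gamma$ and the network of Theorem 1(b). Let $B$ be the stated bound on its norm, and set $\lambda=\varepsilon/B$. Comparison with that network gives $E\,\mathcal R_z(\hat f)\le2\varepsilon$. Comparison with the zero network gives $\Omega(\hat f)\le(1+\gamma)B/\varepsilon$. Lemma 4 bounds the expected gap by $\varepsilon$ for the stated $n$.

(c) Here $2\le\gamma\le2d^2$, so the interpolant has zero training loss. Hence $\mathcal R_z(\hat f)\le32\lambda n^3d\sqrt{1+\gamma}\le1/40$, and (a) gives the first claim. For $h\ge73d^5$, the network of Theorem 1(c) has zero training loss, so $\Omega(\hat f)\le Cd^6$. Lemma 4 gives the second claim. □

Part (a) holds for all $\gamma$ and $\lambda$ simultaneously, so tuning them on validation data cannot help. Its proof also applies to minimizers at any fixed hidden width of at least $n$.

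## 5 Verification Error at a Fixed Output Width

We next ask what a fixed number of outputs can achieve at a moderate norm. The *verification error* $\operatorname{err}(f,\gamma)$ is the probability that the rule "similar if and only if $D<\gamma$" misjudges a random pair. Let $\mathcal Q_d$ be $\mathcal P_d$ conditioned on $|S|=1$.

**Theorem 3. (Exact Error Floor)** *Fix $h\ge2$.*

*(a) Take any distribution on $\mathcal X\times\{-1,1\}$ and any $t:\mathcal X\to\mathbb R$ with $y\,t(x)\ge1$ almost surely. For every $\eta\in(0,1)$, there are $\gamma\ge1$ and a network with $h$ outputs such that $D\le2\gamma$ on $\mathcal X\times\mathcal X$, $\Omega\le Cd^2\|t\|_A^2/\sqrt\eta$, and*
$$\operatorname{err}(f,\gamma)\le\frac1{2h}+\eta.$$

*(b) Fix $K>0$. For each odd $d$, let $f_d$ be a network with $h$ outputs and threshold $\gamma_d$. Suppose that $D\le K\gamma_d$ on $\mathcal X\times\mathcal X$ and $\Omega\le\sqrt{\gamma_d}\,e^{o(d)}$. Then, under $\mathcal Q_d$,*
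$$\liminf_{d\to\infty}\ \operatorname{err}(f_d,\gamma_d)\ge\frac1{2h}.$$

*Proof.* (a) Let $T=\|t\|_A\ge1$, $r=3T^2$ and $\gamma=r^2$. Let $b_0,\dots,b_{h-1}\in\mathbb R^{h-1}$ form a centered regular simplex with unit edges. Then $\|b_i\|^2\le1/2$ and $\langle b_i-b_j,b_i\rangle=1/2$ for $i\ne j$. Hash with $J=h$ and a prime $p\in[9/\eta,18/\eta]$, and put
$$f(x)=\big(t,\ (r-t^2/r)\,b_{H(x)}\big).$$
If the hash values differ, expansion gives $D=\gamma-2tt'+e$ with $0\le e\le2T^4/r^2=2/9$. The pair is then judged correctly almost surely. If they agree, $D\le4T^2+2/9<\gamma$. In both cases $D\le2\gamma$.

An error thus requires different labels and equal hash values. Since $P(y\ne y')\le1/2$, Eq. (2) gives the error bound for some $H$. Finally, $\|f\|_A\le CT^2\sqrt p$, and Lemma 1(b) applies.

(b) *Step 1: Coupling the classes.* Rescale so that $\gamma_d=1$, and translate $f_d(\mathcal X)$ into the ball of radius $\sqrt K$. Then $\|f_d\|_A\le e^{o(d)}$. For a fixed monomial $\Phi$ on $\mathbb R^h$, the function $\Phi\circ f_d$ is bounded independently of $d$ and has Fourier norm at most $e^{o(d)}$.

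Apply Lemma 2 to it, letting first $d\to\infty$ and then $\tau\to\infty$. This shows that the difference between its two class means under $\mathcal Q_d$ tends to zero. Moments determine measures on a compact ball, so the Wasserstein distance between the two class laws of $f_d$ tends to zero.

Call a pair of points $v=(v^+,v^-)$ a *twin* if $\|v^+-v^-\|\le\delta$. For twins $v,w$, let $e(v,w)$ be the fraction of the four pairs $(v^{y},w^{y'})$ that are misjudged. For any fixed $\delta>0$, we can couple the class laws so that they form a twin with probability $1-o(1)$. It therefore suffices to show that
$$\sum_{v,w}\nu_v\nu_w\,e(v,w)\ge\frac1{2h}$$
for every finitely supported distribution $\nu$ on twins, for some $\delta=\delta(h)$.

*Step 2: Reduction to a simplex.* Distinct equidistant points are affinely independent. By compactness, we can choose $\delta<1/2$ with the following property. A subset of $\mathbb R^h$ whose pairwise distances are all within $2\delta$ of $1$ has at most $h+1$ points. If it has exactly $h+1$, they do not all lie within $\delta$ of one hyperplane.

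Call $v,w$ *adjacent* if $|\|v^+-w^+\|-1|\le2\delta$. Define
$$A_{vw}=\begin{cases}1&\text{if }v,w\text{ are not adjacent, including }v=w,\\ 1/2&\text{if they are adjacent and }e(v,w)>0,\\ 0&\text{otherwise.}\end{cases}$$
For nonadjacent twins, all four distances lie on the same side of $1$, so $e(v,w)=1/2$. Hence $e\ge A/2$ in all cases, and it suffices to prove $\nu^\top A\nu\ge1/h$.

As in [Motzkin and Straus, 1965], take a minimizer of this form over the given twins with the smallest support. The form is affine under a transfer of mass between two distinct nonadjacent twins. The support is therefore pairwise adjacent, and has at most $h+1$ elements. If it has at most $h$, then $\nu^\top A\nu\ge\sum\nu_v^2\ge1/h$.

*Step 3: A full simplex does no better.* Suppose the support has $h+1$ elements. If $e(v,w)=0$, then $w^+$ is strictly closer to $v^+$ than to $v^-$, and the reverse holds for $w^-$. The perpendicular bisector of $v^+,v^-$ therefore passes within $\delta$ of $w^+$, and it also passes within $\delta$ of $v^+$. By the choice of $\delta$, this cannot happen for all $w\ne v$ in the support.

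So the graph of pairs with $A_{vw}=1/2$ has no isolated vertex. A minimal edge cover splits its vertices into stars. A star with center mass $\alpha$ and $l$ leaves of total mass $\beta$ contributes at least
$$\alpha^2+\alpha\beta+\beta^2/l\ \ge\ (\alpha+\beta)^2/\kappa,$$
where $\kappa=4/3$ if $l=1$ and $\kappa=l$ if $l\ge2$. In these two cases, $\kappa$ falls short of the number of vertices of the star by $2/3$ and by $1$. Since $h+1\ge3$, there is a star with $l\ge2$ or there are at least two stars. Thus $\sum\kappa\le h$, and Cauchy–Schwarz gives $\nu^\top A\nu\ge1/h$. □

Taking $t=S$ in part (a) shows that the floor is attained asymptotically at polynomial norm for every $K\ge2$. The diameter hypothesis holds if $B^LV^L=O(\sqrt\gamma)$ in the notation of Huai *et al.* [2019], whose bound also favors a small value of this product. It cannot be omitted from part (b), because $f=S$ has zero error on $\mathcal Q_d$. Theorems 1 and 2 need no such hypothesis.

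## 6 Related Work

Earlier results fall into three groups.

(1) **Generalization bounds for metric learning.** Cao *et al.* [2016] treat linear metrics, and Huai *et al.* [2019] treat deep networks with dropout. Kozdoba and Mannor [2021] obtain bounds free of the embedding dimension, and Hieu *et al.* [2024] give norm-based bounds for deep contrastive learning. Zhou *et al.* [2024] include the approximation error, but use a specially structured similarity network in place of a Euclidean distance. To our knowledge, no earlier work shows a sample complexity that decreases exponentially with the output width for two classes.

(2) **Lower bounds on embedding dimension.** Bilu and Linial [2005] and Arvanitakis *et al.* [2026] exhibit distance constraints that no low-dimensional embedding can satisfy. Our constraints are satisfied on a line. What depends on the dimension is the cost of computing and learning the embedding.

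(3) **Depth separation.** Exponential lower bounds for one hidden layer go back to Eldan and Shamir [2016] and Daniely [2017]. The closest work is that of Parkinson *et al.* [2024], who prove separations in norm and sample size for scalar regression. The case $h=1$ of our lower bounds is in the same spirit. Our contribution is the tight dependence on $h$ at a fixed depth, together with the exact constant in Theorem 3.

Several of our tools adapt known ideas. Lemma 2 transfers the hardness of approximating majority by polynomials [Paturi, 1992] through a coordinatewise gadget, as the pattern matrix method does [Sherstov, 2011]. Its coefficients are a finite analogue of M. Riesz's interpolation formula. Zhu and Ren [2026] also use independent coordinate noise to damp Fourier modes. The null-space argument in Lemma 3 is related to that of Bukh and Cox [2020]. Padding vectors in different coordinates to convert inner products into distances comes from inner product search [Neyshabur and Srebro, 2015]. A Siamese network must pad both inputs by the same rule, which is why we hash, and why the number of outputs matters.

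## 7 Conclusions

In this paper, we determined the price of a narrow output layer for one-hidden-layer DML on an explicit two-class problem. For a small constant risk and a tuned threshold, the required norm is $\exp(\Theta(d/\sqrt h))$ up to polynomial factors. So is the sample complexity of globally optimized ADroDML with unrestricted hidden width, and no choice of retention rates lowers the order of the exponent. Under a diameter constraint and at subexponential norm, the worst-case verification error on easily classified grid problems tends to $1/(2h)$ for fixed $h\ge2$. The factor $h$ can be removed from the generalization bound, but no improvement of that bound can make narrow outputs safe in general. Whether a comparable trade-off holds with more hidden layers remains open.
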